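# Weak-selection dynamics of any multiplayer game on regular graphs without pair approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The known replicator equation for multi-strategy multiplayer games on regular graphs rests on pair approximation, which excludes triangles and has no error estimate. Here we derive the exact weak-selection equation for every $(k+1)$-player game with $n$ strategies on $k$-regular graphs, with or without triangles, under pairwise comparison and death-birth. We prove that the population follows it when the selection strength is large compared with the inverse population size and, up to a logarithm, small compared with the spectral gap.

Our other results concern pairwise comparison. On locally tree-like expanders we obtain a closed formula with error $O(k^{-1}\log^2k)$ for fixed $n$, uniformly over bounded games and all frequencies. The worst-case error of pair approximation does not tend to zero. In every nondegenerate limit, a strictly dominant strategy takes over if there are two strategies or if payoffs are polynomials of degree at most three. This is sharp: on tree-like expanders with large $k$, a three-strategy game of degree four can eliminate its dominant strategy. As an application, we show that the published punishment thresholds are too high on tree-like expanders, and that triangles can lower them by a factor of order $k$.

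---

Many social interactions involve whole groups and more than two strategies. Their payoffs need not be sums over pairs. Under pool punishment, for example, a single punisher in a group suffices to fine every defector. On a graph, the outcome of such a game depends on the joint distribution of strategies in an entire neighborhood.

Pair approximation reconstructs this distribution from edge frequencies. It produced the rule $b/c>k$ [1], the replicator equation for two-player games on graphs [2], and a theory of two-strategy multiplayer games [3, 4]. Wang, Perc and Szolnoki [5] extended it to any multiplayer game with any number of strategies. They assumed the absence of triangles and asked for a theory without this assumption. A recent review still lists it as a requirement [6]. Newer closures retain more correlations but remain approximations [7, 8].

Exact results come from coalescing random walks. One line of work determines fixation probabilities of two competing strategies, including in public goods games and nonlinear interactions [9–12]. Ohtsuki [13] described two-strategy multiplayer games through ancestral partitions. A second line treats games as perturbations of the voter model. Cox, Durrett and Perkins [14] developed the averaging method, which gives equations for two-player games on lattices [15, 16]. Huo and Durrett [17] carried the method to tree-like random graphs. Chen [18] proved a replicator limit for two-player games under death-birth on a general class of finite graphs. These works do not evaluate the correlations of a whole group on a regular graph, so they leave the accuracy of the equation in [5] undetermined.

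In this work, we first use the averaging method and ancestral partitions to obtain the exact counterpart of that equation (Theorem 1). We then analyze its coefficients through a balance identity and an explicit description of the genealogy of a large group. This gives a closed formula whose worst-case error is smaller than that of [5] by almost a factor $k$ (Theorem 2). It also gives the sharp range of games in which pairwise comparison respects dominance (Theorem 3), and corrected punishment thresholds (Theorem 4).

## Results

### Model overview

We use the model of [5]. Let $G$ be a connected simple $k$-regular graph with $N$ vertices and $k\ge3$. Let $P$ be its random-walk matrix and $g=1-\lambda_2(P)$ its spectral gap.

Each vertex $w$ organizes a game in the group $S_w$ formed by itself and its neighbors. An $i$-player earns $a_{i|\mathbf k}$, where $\mathbf k=(k_1,\dots,k_n)$ counts the strategies of its $k$ co-players. The payoff $\pi_u$ is the sum over the $k+1$ groups containing $u$. Write $\|a\|=\max|a_{i|\mathbf k}|$.

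Each individual $u$ updates at rate one, with selection strength $0<\delta\le e^{-2}$.

- Under **pairwise comparison** (PC), it picks a uniform neighbor $v$ and copies it with probability $1/(1+e^{-\delta(\pi_v-\pi_u)})$.
- Under **death-birth** (DB), it copies a neighbor $v$ chosen with probability proportional to $e^{\delta\pi_v}$.

Set $\ell=1$ for PC and $\ell=2$ for DB. The vector of strategy frequencies is $X(t)$.

### The genealogy of a group

Choose a uniform organizer $w$, and list $S_w$ in uniformly random order as $z_0,\dots,z_k$. The focal player is $z_0$. Its competitor $z_*$ is the endpoint of an $\ell$-step random walk from $z_0$. From these sites, run rate-one coalescing random walks for time

$$\tau=g^{-1}\log(1/\delta).$$

Two labels are *related*, written $\sim$, if their walks have merged. This defines a random partition $\Pi$ of $\{0,\dots,k,*\}$. Put $\mathcal E=\{0\nsim *\}$ and $\rho=\mathbb P(\mathcal E)$.

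Let $p$ and $q$ count the co-players related to $0$ and to $*$, respectively. Let $\lambda$ be the multiset of sizes of the other blocks, omitting singletons. The *structure coefficient* $\sigma(p,q,\lambda)$ is the probability that $\mathcal E$ occurs with these values. It does not depend on the game or on $n$.

Given frequencies $x$, assign to each block an independent strategy with law $x$. Let $Y$ be the vector of strategy counts among the $k-p-q$ co-players related to neither $0$ nor $*$. With $e_i$ the unit vectors, define

$$H_{ij}(p,q,\lambda)=\mathbb E\big[a_{i|pe_i+qe_j+Y}-a_{j|pe_j+qe_i+Y}\big].\tag{1}$$

In the Balls-and-Boxes picture of [5], related balls must go into the same box. Note that $H_{ij}(0,0,\emptyset)=\bar\pi_i-\bar\pi_j$, where $\bar\pi_i$ is the single-game payoff in a well-mixed population. Put $\bar\pi=\sum_jx_j\bar\pi_j$.

### General replicator equations

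**Theorem 1.** *For any such graph and game, either update rule, and any initial configuration, let $x(t)$ solve $\dot x=\delta F(x)$ with $x(0)=X(0)$, where*

$$F_i(x)=\frac{\ell(k+1)}2\,x_i\sum_{j=1}^nx_j\sum_{p,q,\lambda}\sigma(p,q,\lambda)\,H_{ij}(p,q,\lambda).\tag{2}$$

*For every $T>0$ there is a constant $C=C(k,n,\|a\|,T)$ such that*

$$\mathbb E\sup_{t\le T/\delta}|X(t)-x(t)|\le C\varepsilon,\qquad \varepsilon=\frac{\delta\log(1/\delta)}g+\frac1{\sqrt{N\delta}}.\tag{3}$$

The proof is in Supplementary Note 1. Triangles and all other cycles enter through $\sigma$.

A *limit structure* is a sequence of graphs and selection strengths, with $k$ fixed, along which $\varepsilon\to0$ and the law of $\Pi$ converges. Once $\varepsilon\to0$, convergence always holds along a subsequence. From now on, $\Pi$, $\rho$ and $F$ refer to the limit, which we call *nondegenerate* if $\rho>0$.

The structure is *tree-like* if $g$ stays bounded away from zero and, for each fixed radius, the fraction of balls that are trees tends to one. Random regular graphs have these properties with high probability [19, 20]. In a tree-like structure, $\Pi$ is the final partition of coalescing walks on the infinite $k$-regular tree (Methods).

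### A closed formula on tree-like graphs

For PC on a tree-like structure, write Eq. (2) with the prefactor used in [5]:

$$\dot x_i=\frac{\delta(k-2)}{2(k-1)}\,x_iR_i(x).$$

Let $R_i^{\rm PA}$ be the corresponding factor in the equation of [5]. Define

$$t_m=\frac1e\sum_{r\ge m}\frac1{r!},$$

$$D_{ij}(p,q)=H_{ij}(p,q,\emptyset)-(\bar\pi_i-\bar\pi_j),\qquad D_{ij}[b]=H_{ij}(0,0,\{b\})-(\bar\pi_i-\bar\pi_j),$$

and

$$\begin{aligned}\widehat R_i={}&(k+1)(\bar\pi_i-\bar\pi)-2\sum_jx_jD_{ij}(0,1)\\&+2\sum_jx_j\sum_{m=1}^{k-1}\Big\{t_m\Big(D_{ij}(0,m)+D_{ij}(m-1,1)+\frac{k}{m+1}D_{ij}[m+1]\Big)+(t_m-t_{m+1})D_{ij}(m,0)\Big\}.\end{aligned}\tag{4}$$

This formula contains no unknown coalescence probabilities. It requires $O(kn^2)$ multinomial averages of the payoff function.

**Theorem 2.** *Consider PC on a tree-like structure. There is an absolute constant $C$ such that, for every $k\ge3$, every game and every $x$,*

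$$|R_i(x)-\widehat R_i(x)|\le Cn^2\|a\|\frac{\log^2k}{k}.$$

*In contrast, for every $k\ge3$ and $n\ge2$ there is a game with payoffs in $\{0,1\}$ for which $\max_x|R_1(x)-R_1^{\rm PA}(x)|\ge1/2$.*

The proof is in Supplementary Notes 4 and 5. For fixed $n$ and bounded payoffs, the terms of Eq. (4) after the first are bounded uniformly in $k$. The worst-case error of pair approximation therefore has the same order as the whole spatial correction.

For two strategies, let $d_m$ be the payoff of strategy 1 minus that of strategy 2 when $m$ co-players use strategy 1. The same proof gives the growth factor of a rare strategy 1:

$$R_1(e_2)=(k-1)d_0+2\sum_{m=1}^kt_md_m+O\big(k^{-1}\max_m|d_m|\big).\tag{5}$$

### Externalities and dominant strategies

An *externality* is a function $\phi(\mathbf k)$ added to the payoffs of all strategies. Linear benefits to others are known to cancel under local competition [2, 8, 21]. The next theorem determines how far this extends to nonlinear games. Strategy 1 is *strictly dominant* if $a_{1|\mathbf k}>a_{j|\mathbf k}$ for all $j\ne1$ and all $\mathbf k$.

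**Theorem 3.** *Consider Eq. (2) for PC on a nondegenerate limit structure.*

*(a) An externality leaves $F$ unchanged if $n=2$, or if it is a polynomial of degree at most three. For $n=2$,*

$$F_1(x)=\frac{(k+1)\rho}2\,x_1x_2\,\mathbb E[d_{q+Y_1}\mid\mathcal E].\tag{6}$$

*(b) Suppose that strategy 1 is strictly dominant, and that $n=2$ or $a_{1|\mathbf k}$ is a polynomial of degree at most three. Then $x_1(t)\to1$ whenever $x_1(0)>0$.*

*(c) On a tree-like structure with $k$ sufficiently large, there is a three-strategy game with payoffs of degree four in which strategy 1 is strictly dominant and $(0,\frac12,\frac12)$ is asymptotically stable.*

Parts (a) and (b) are proved in Supplementary Note 2, and part (c) in Supplementary Note 6.

Pair approximation violates part (a), and can give selection the wrong sign. Let both strategies receive $Kk_1(k_1-1)$, and let strategy 1 pay a cost $c>0$. Eq. (6) gives $R_1(e_2)=-(k+1)c$. By Eq. (S8), the prediction of [5] is $K(k-2)/(k-1)-(k+1)c$, which is positive for large $K$.

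### Peer and pool punishment in public goods games

In the public goods game with cost $c$ and synergy factor $r<k+1$, contributing has net cost $c'=c-rc/(k+1)$. Punishers also contribute. A peer punisher pays $\alpha\ge0$ for each defecting co-player and fines each of them $\beta$. A pool punisher pays $\alpha$ per game, and a defector loses $\beta$ if at least one co-player punishes. Define

$$\gamma=\mathbb E[q\mid\mathcal E],\qquad \omega=\mathbb P(q\ge1\mid\mathcal E).$$

**Theorem 4.** *Consider PC on a nondegenerate limit structure. For a linear game $a_{i|\mathbf k}=\sum_jb_{ij}k_j+c_i$,*

$$F_i=\frac{(k+1)\rho}2x_i\Big\{\bar\pi_i-\bar\pi+\gamma\sum_jx_j(b_{ii}-b_{ij}-b_{ji}-b_{jj})+2\gamma\sum_{j,l}x_jx_lb_{jl}\Big\}.\tag{7}$$

*Rare punishers have a positive growth rate among defectors exactly when $\beta$ exceeds*

$$\beta^\star_{\rm peer}=\frac{c'+k\alpha}\gamma-\alpha\qquad\text{or}\qquad\beta^\star_{\rm pool}=\frac{c'+\alpha}\omega,\tag{8}$$

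*respectively. On a tree-like structure,*

$$3<(k+1)\gamma\le3+\frac4{k-2},\qquad2<(k+1)\omega\le2+\frac2{k-2}.\tag{9}$$

*If instead every edge lies in at least $m_\triangle$ triangles, then $\gamma\ge\omega\ge(m_\triangle+2)/(k+1)$.*

The proof is in Supplementary Note 3. Linear games are sums of two-player games, and Eq. (7) has the form familiar from [15].

The formulas of [5] correspond to $\gamma=3/(k+1)$ and $\omega=2/(k+1)$. By Eq. (9), both published thresholds are strictly too high on tree-like structures for every $k\ge3$, although their relative error is $O(1/k)$.

Triangles have a much larger effect. Line graphs of random $d$-regular graphs, with $d\ge3$, have $k=2d-2$ and $m_\triangle=d-2$. Their gap is bounded away from zero, so they are nondegenerate (Methods). On these graphs $\beta^\star_{\rm pool}<2(c'+\alpha)$, whereas the triangle-free formula gives $(k+1)(c'+\alpha)/2$.

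## Discussion

Under weak selection, a regular graph influences a multiplayer game through the family sizes within a group. Pair approximation has the correct two-point correlations on a tree. However, it misses the balance between changes into and out of each group composition, and its spurious response to two-strategy externalities reflects this.

With three strategies, the same balance no longer forces every externality to cancel. The first exception involves five players, because five is the smallest integer that splits into unequal parts of size at least two. This is the origin of the degree threshold in Theorem 3.

The results have limits. Theorem 1 is informative only when $\varepsilon$ is small. On planar lattices $\rho$ vanishes in the limit, so a longer time scale is needed. Theorems 2–4 concern PC only. We have not computed the constant in Theorem 2, and we do not claim that Eq. (4) is more accurate than [5] at a given small degree. Whether Theorem 3(c) holds for every $k\ge4$ remains open.

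## Methods

### Duality and meeting estimates

At $\delta=0$, both rules give the voter model with copying rate $\ell/2$. By duality [22], the strategies at given sites are distributed as the initial strategies at the endpoints of coalescing walks from those sites. We may construct these walks from independent walks $W^r$, with each block following the walk of its first label in a fixed order.

For $P_t=e^{-t(I-P)}$, the spectral decomposition gives $P_t(y,z)\le N^{-1}+e^{-gt}$. Two independent walks that are together stay together for one more time unit with probability at least $e^{-2}$. Comparing with their expected time together gives

$$\mathbb P(\text{together at some time in }[t_1,t_2])\le e^2\int_{t_1}^{t_2+1}\big(N^{-1}+e^{-2gt}\big)\,dt.\tag{10}$$

The exponential term can be dropped if the starting points are independent and uniform.

For a uniform edge $(u,v)$, an independent uniform vertex $u'$ and any function $h$, the definition of the gap gives

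$$\mathbb E(h(u)-h(v))^2\ge g\,\mathbb E(h(u)-h(u'))^2.$$

Apply this to the rate-one voter model at time $\tau$, started from independent fair bits. Under PC we obtain $\rho\ge g(1-e^2(\tau+1)/N)$. Since $\varepsilon\to0$ implies $\tau/N\to0$, a gap bounded away from zero implies nondegeneracy.

### Groups on the tree

In a tree-like structure, Eq. (10) bounds the probability of a merger in $[t_1,\tau]$ by $C((\tau+1)/N+e^{-2gt_1}/g)$. Up to a fixed time $t_1$, the walks see a tree with probability tending to one. Also $\tau\to\infty$. Letting $N\to\infty$ and then $t_1\to\infty$ identifies $\Pi$ with the final partition on the infinite tree.

Put $\theta=1/(k-1)$. On the tree, the distance between two walks is a biased random walk, so walks at distance $d$ meet with probability $\theta^d$. Under PC, $\rho=1-\theta$.

Fix the edge $(u,v)=(z_0,z_*)$. The organizer $w$ is then uniform on $S_u$. Write $p_w,q_w$ for the counts in $S_w$, and $M_w$ for the number of members of $S_w$ related to $w$, including $w$. Union bounds give three facts.

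- **(T1)** On $\mathcal E$, $(p_v,q_v)=(0,M_v)$, outside an event of probability at most $(k-1)\theta^2=\theta$.
- **(T2)** On $\mathcal E$, $(p_u,q_u)=(M_u-1,1)$, outside an event of probability at most $\theta$.
- **(T3)** For each of the other $k-1$ organizers, $\mathbb P(q_w\ge1)\le\theta^2+(k-1)\theta^3=2\theta^2$. Moreover, $\{p_w\ge1\}\setminus\mathcal E\subset\{q_w\ge1\}$.

# Supplementary Information

Throughout, $h_i$ is the indicator of strategy $i$, and $(m)_r=m(m-1)\cdots(m-r+1)$.

## Supplementary Note 1: The replicator limit

We prove Theorem 1. Give the blocks of $\Pi$ independent strategies with law $x$, and let $s_r$ be the strategy of label $r$. Conditioning on $(s_0,s_*)$ rewrites Eq. (2) as

$$F_i(x)=\frac{\ell(k+1)}2\,\mathbb E\big[(h_i(s_0)-h_i(s_*))\,a_{s_0|\mathbf k}\big].\tag{S1}$$

The field $F$ preserves the simplex and is Lipschitz there, uniformly over graphs. We may assume $\varepsilon\le1$. Then $\delta\tau$, $\tau/N$ and $\sqrt{\tau/N}$ are all at most $\varepsilon$.

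### 1.1 The drift

Under PC, $u$ copies $v$ at rate $P(u,v)[\frac12+\frac\delta4(\pi_v-\pi_u)+O(\delta^2)]$. Under DB, the rate is $P(u,v)[1+\delta(\pi_v-(P\pi)_u)+O(\delta^2)]$.

Regard $h_i$ as a function of the vertex in the current configuration $\xi$. Since $P$ is symmetric, the drift of $X_i$ is $\delta\Phi_i(\xi)+O(\delta^2)$, where

$$\Phi_i(\xi)=\frac\ell{2N}\sum_u\big((I-P^\ell)h_i\big)(u)\,\pi_u.$$

Splitting $\pi_u$ into its $k+1$ games shows that $\Phi_i(\xi)$ is the right side of Eq. (S1) with $s_r=\xi(z_r)$. Each $z_r$ is uniform. Hence $\Phi$ is Lipschitz in the fraction of sites at which two configurations differ.

### 1.2 Neutral averaging

Let $\eta$ be the neutral process started from $\xi$ and run for time $t_0=4\tau/\ell$. Its dual consists of rate-one walks run for time $2\tau$. We claim that

$$\mathbb E|\Phi(\eta)-F(X(\xi))|\le C\varepsilon.\tag{S2}$$

By Eq. (10), with probability $1-O(\varepsilon)$ no two of the walks $W^r$ meet during $[\tau,2\tau]$. On that event, a block of $\Pi$ with first label $r$ has strategy $\xi(W^r_{2\tau})$.

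Given the history up to time $\tau$, the variables $\xi(W^r_{2\tau})$ are independent, with laws $(P_\tau h_j(W^r_\tau))_j$. Each $W^r_\tau$ is uniform, so the spectral gap gives

$$\mathbb E|P_\tau h_j(W^r_\tau)-X_j(\xi)|\le e^{-g\tau}=\delta.$$

Therefore $\mathbb E\Phi(\eta)=F(X(\xi))+O(\varepsilon)$.

To compute $\mathbb E\Phi_i(\eta)^2$, use two independent samples of sites. Their joint dual agrees with two independent duals unless a walk of one sample meets a walk of the other. By Eq. (10), this has probability $O(\tau/N)$. Thus $\operatorname{Var}\Phi_i(\eta)=O(\tau/N)$, which proves Eq. (S2).

### 1.3 Separation of time scales

Couple the game process with the neutral process so that each update uses the same source, or makes no copy in both, except with probability $O(\delta)$. Neutral copying preserves the expected fraction of disagreements, because $P$ is doubly stochastic. After time $t_0$, that expected fraction is therefore $O(\delta\tau)$.

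The martingale part of $X_i$ has expected quadratic variation at most $t/N$ over any interval of length $t$. Hence $\mathbb E|X(t)-X(t-t_0)|\le C\varepsilon$. Starting the coupling at time $t-t_0$ and applying Eq. (S2) gives

$$\mathbb E|\Phi(\xi_t)-F(X(t))|\le C\varepsilon\qquad(t\ge t_0).$$

The initial interval contributes $O(\delta t_0)$ to the integrated drift. By Doob's inequality, the martingale contributes $O((N\delta)^{-1/2})$ up to time $T/\delta$. Consequently,

$$\mathbb E\sup_{t\le T/\delta}\Big|X(t)-X(0)-\delta\int_0^tF(X(t'))\,dt'\Big|\le C\varepsilon.$$

Gronwall's inequality gives Eq. (3). ∎

## Supplementary Note 2: The balance identity

All remaining notes concern PC. For $d\le k$ and real functions $f_0,\dots,f_d$ on the strategies, set

$$\Gamma(f_0;f_1,\dots,f_d)=\mathbb E\Big[(f_0(s_0)-f_0(s_*))\prod_{r=1}^df_r(s_r)\Big].$$

This is symmetric in $f_1,\dots,f_d$.

**Lemma 1.** *In every limit structure, $\sum_{r=0}^d\Gamma\big(f_r;(f_m)_{m\ne r}\big)=0$.*

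*Proof.* On the finite graph, start a rate-one voter model $\eta_t$ from independent strategies with law $x$. Put $\psi(t)=\mathbb E\prod_{r=0}^df_r(\eta_t(z_r))$. The sites $z_0,\dots,z_d$ are distinct and exchangeable. Applying the generator therefore shows that $-\psi'(t)$ is the stated sum, computed with the partition at time $t$.

By Eq. (10), this sum changes by $o(1)$ over $[\tau,2\tau]$. Integrate over that interval and divide by $\tau$. The result follows because $\psi$ is bounded and $\tau\to\infty$. ∎

### 2.1 Two strategies

Taking all $f_r=h_1$ gives $\Gamma(h_1;h_1,\dots,h_1)=0$. By Eq. (S1) and exchangeability, the externality $(k_1)_d$ contributes nothing to $F_1$. These functions, for $0\le d\le k$, span all functions of $k_1$. Thus every externality cancels. Subtracting $a_{1|\mathbf k}$ from both payoffs gives Eq. (6).

For $0<x_1<1$, the cancellation says that $\mathbb E[\phi(p+Y_1)-\phi(q+Y_1);\mathcal E]=0$ for every $\phi$. Letting $x_1\to0$ shows that

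$$p\text{ and }q\text{ have the same law given }\mathcal E.\tag{S3}$$

### 2.2 Externalities of degree at most three

Such polynomials are spanned by sums of $f_1(s_{r_1})\cdots f_d(s_{r_d})$ over distinct co-players, with $d\le3$. It suffices to show that $\Gamma=0$ for $d\le3$.

Write $\langle f\rangle=\sum_jx_jf(j)$. Adding a constant to $f_0$ changes nothing, and replacing another argument by a constant lowers $d$. By induction on $d$, starting from the trivial case $d=0$, we may assume that every $\langle f_r\rangle=0$. Conditioning on $\Pi$ gives

$$\Gamma(f_0;f_1,\dots,f_d)=\sum_{\mathcal Q}c(\mathcal Q)\prod_{A\in\mathcal Q}\Big\langle\prod_{r\in A}f_r\Big\rangle.$$

Here $\mathcal Q$ ranges over partitions of $\{0,\dots,d\}$. The coefficient $c(\mathcal Q)$ is the probability that $\Pi$ induces $\mathcal Q$, minus the same probability with $*$ in place of $0$.

Terms containing a singleton vanish. Only the one-block partition remains, together with the three pairings when $d=3$. The pairings have equal coefficients, by exchangeability of the co-players. Hence $\Gamma$ is symmetric in all $d+1$ arguments, and Lemma 1 gives $(d+1)\Gamma=0$. This proves Theorem 3(a).

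For part (b), subtract $a_{1|\mathbf k}$ from all payoffs, which leaves $F$ unchanged. Then $H_{1j}\ge c_0$ for $j\ne1$, where $c_0>0$ is the smallest payoff advantage of strategy 1. Thus $F_1\ge\frac12(k+1)\rho c_0x_1(1-x_1)$, and $x_1\to1$. ∎

## Supplementary Note 3: Linear games and punishment

We prove Theorem 4. By Eq. (S3), both $p$ and $q$ have conditional mean $\gamma$. Given $\Pi$, the mean of $Y$ is $(k-p-q)x$. For a linear game this gives

$$\mathbb E[H_{ij}\mid\mathcal E]=c_i-c_j+\gamma(b_{ii}+b_{ij}-b_{ji}-b_{jj})+(k-2\gamma)\sum_l(b_{il}-b_{jl})x_l.$$

Averaging over $j$ gives Eq. (7).

With $m$ punishers and $k-m$ defectors as co-players, the gain from punishing is

$$d_m^{\rm peer}=-c'-k\alpha+(\alpha+\beta)m,\qquad d_m^{\rm pool}=-c'-\alpha+\beta\mathbf 1_{m\ge1}.$$

By Eq. (6), the growth rate of rare punishers has the sign of $\mathbb E[d_q\mid\mathcal E]$. This gives Eq. (8).

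On any of our graphs, given the edge $(u,v)$ and the event $\mathcal E$, the organizer is uniform on $S_u$. If it is $u$, $v$ or a common neighbor, then $v$ is itself a co-player, so $q\ge1$. This proves the bound involving triangles, and also shows that $\gamma\ge\omega>0$ always.

Now work on the tree. For $z$ on the $u$-side of the edge at distance $d\in\{1,2\}$ from $u$, put $\epsilon_d=\mathbb P(z\sim v\nsim u)$. Then $0<\epsilon_d\le\theta^{d+1}$. For positivity, let the walk from $u$ step to a third neighbor, let the walk from $z$ go to $v$, and let the two remaining walks never meet.

For a neighbor $z\ne u$ of $v$,

$$\mathbb P(z\sim v\nsim u)=\mathbb P(z\sim v)-\mathbb P(z\sim u)+\mathbb P(z\sim u\nsim v)=\theta-\theta^2+\epsilon_1.$$

A neighbor of $u$ shares two groups with it, and a vertex at distance two shares one. Therefore

$$\begin{aligned}(k+1)\rho\gamma&=2\rho+(k-1)(\theta-\theta^2+3\epsilon_1)+(k-1)^2\epsilon_2\\&=3\rho+3(k-1)\epsilon_1+(k-1)^2\epsilon_2.\end{aligned}$$

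Since $\theta/\rho=1/(k-2)$, the bounds on $\gamma$ follow.

Finally, $(k+1)\omega=2+(k-1)\mathbb P(q_w\ge1\mid\mathcal E)$ for $w\in S_u\setminus\{u,v\}$. The last probability is at least $\epsilon_1/\rho$, and by (T3) at most $2\theta^2/\rho$. ∎

## Supplementary Note 4: The genealogy of a large group

Fix a group $S_w$ on the tree, and call the neighbors of $w$ its *leaves*. Consider the partition induced on $S_w$. Write $M=M_w$, and let $Z$ count the members in blocks of size at least two.

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Put $y_0=1$ and $y_j=U_1\cdots U_j$. Given these variables, define

$$B_j=\mathbf 1_{j=1}+\operatorname{Poisson}(y_{j-1}-y_j)+\operatorname{Bernoulli}(y_j),$$

with all summands independent.

**Lemma 2.**

*(a) $\sup_{k\ge3}\mathbb E(3/2)^{Z/2}<\infty$.*

*(b) The joint law of $M$ and the multiset of the other non-singleton block sizes is within total variation $O(1/k)$ of the law of $\big(B_1,\{B_j:j\ge2,\ B_j\ge2\}\big)$.*

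*(c) $\mathbb P(B_1=m)=2t_m-\mathbf 1_{m=1}$ for $m\ge1$.*

*Proof.* (a) Use the construction from independent walks. Let $V_z$ count the visits to $w$ by the walk from $z\in S_w$, including time zero. If a leaf has $V_z=0$, its first merger requires another walk to enter its branch from $w$. Each visit to $w$ leads into one branch, so $Z\le2\sum_zV_z$.

The $V_z$ are independent. For a leaf, $\mathbb P(V_z\ge m)=\theta^m$, and $V_w-1$ has the same law. Hence $\mathbb E(3/2)^{\sum_zV_z}\le\frac32(1+2\theta)^{k+1}$, which is bounded in $k$.

(b) Now give each vertex a rate-one clock. At each ring, all walkers on that vertex move to one uniformly chosen neighbor. If $r_1<r_2<\cdots$ are the rings at $w$ and $r_0=0$, then $y_j=e^{-r_j}$ has the law specified above.

Let $A$ be the set of leaves whose first ring points to $w$. Its size is $\operatorname{Binomial}(k,1/k)$, which is within total variation $1/k$ of $\operatorname{Poisson}(1)$. The first-ring times are independent exponentials. Let $A_j$ count the leaves of $A$ that first ring in $(r_{j-1},r_j)$. Up to an error $1/k$, the $A_j$ are conditionally independent Poisson variables with means $y_{j-1}-y_j$.

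Call $j$ *active* if $j=1$ or $A_j>0$. There are at most $|A|+1$ active indices. Let $v_j$ be the leaf chosen at time $r_j$. We discard three events.

1. Some walker arrives at $w$ on its second or a later step. Each path is a simple random walk, so this has probability at most $\theta+k(\theta/k+\theta^2)$.
2. Two active $v_j$ coincide, or one belongs to $A$. This has probability at most $2\mathbb E(|A|+1)^2/k$.
3. For some active $j$, the walker from $v_j\notin A$ moves before $r_j$, but still meets the walkers that leave $w$ at time $r_j$. After its first move, it returns to $v_j$ with probability $\theta$, as determined by independent clocks farther from $w$. If it has not returned by $r_j$, the Markov property bounds the later meeting probability by $\theta$. The total probability is at most $2\theta\,\mathbb E(|A|+1)$.

Each bound is $O(1/k)$. Outside these events, for each active $j$, the $A_j$ walkers merge at $w$, together with the walker from $w$ if $j=1$. They move to $v_j$, and collect its walker exactly when its clock has not yet rung. No other mergers occur.

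For distinct leaves outside $A$, the events of not having rung by $r_j$ are conditionally independent, with probabilities $y_j$. An inactive index gives $B_j\le1$ and is not recorded. This proves (b).

(c) The generating function is

$$\mathbb Ez^{B_1}=z\int_0^1e^{(1-y)(z-1)}(1-y+yz)\,dy=2z\,\frac{e^{z-1}-1}{z-1}-z=2\sum_{m\ge1}t_mz^m-z.\qquad∎$$

## Supplementary Note 5: The closed formula

We prove Theorem 2. Take $\|a\|=1$ and suppress the indices $i,j$ of $H$ and $D$. Write $H_0=H(0,0,\emptyset)$. Constants are absolute, and we may assume that $k$ is large.

### 5.1 The effect of one family

Let $T_j$ be the unit mass at $e_j$. Products denote convolutions, and $\|\cdot\|_1$ is the $\ell^1$ norm. Put

$$Q_b=\sum_jx_jT_j^b,\qquad Q=Q_1,\qquad\Delta_b=Q_b-Q^b.$$

Thus $\Delta_b$ compares a family of size $b$ with $b$ unrelated players.

**Lemma 3.** *For $L\ge1$, $\|\Delta_bQ^L\|_1\le nb^2/L$.*

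*Proof.* Discard strategies with $x_j=0$. The measure $T_jQ^L$ has density $N_j/((L+1)x_j)$ with respect to the multinomial law $Q^{L+1}$ of $(N_1,\dots,N_n)$. Cauchy–Schwarz gives

$$\|(T_j-T_l)Q^L\|_1^2\le\frac{x_j^{-1}+x_l^{-1}}{L+1}.$$

Splitting $Q^L$ into two nearly equal powers yields $\|(T_j-T_l)^2Q^L\|_1\le2(x_j^{-1}+x_l^{-1})/L$. Next,

$$Q_r-Q_{r-1}Q=\tfrac12\sum_{j,l}x_jx_l(T_j^{r-1}-T_l^{r-1})(T_j-T_l).$$

The first difference is a sum of $r-1$ translates of $T_j-T_l$. Hence $\|(Q_r-Q_{r-1}Q)Q^L\|_1\le2n(r-1)/L$. The lemma follows from $\Delta_b=\sum_{r=2}^b(Q_r-Q_{r-1}Q)Q^{b-r}$. ∎

The law of $Y$ is $Q^L\prod_{b\in\lambda}(Q^b+\Delta_b)$, with $L\ge k-Z-1$. Telescoping the product once gives

$$|H(p,q,\lambda)-H(p,q,\emptyset)|\le\frac{CnZ^2}k,\qquad|D[b]|\le\frac{Cnb^2}k.\tag{S4}$$

Telescoping twice leaves one remainder for each pair of blocks, containing a factor $\Delta_b\Delta_{b'}Q^L$. Assigning half of $Q^L$ to each $\Delta$ gives

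$$\Big|H(0,0,\lambda)-H_0-\sum_{b\in\lambda}D[b]\Big|\le\frac{Cn^2Z^4}{k^2}.\tag{S5}$$

These arguments apply when $Z$, or $b$, is at most $k/4$. Otherwise the bounds follow from $|H|\le2$.

### 5.2 Family sizes from the balance identity

Let $\nu_b$ be the expected number of blocks of size $b$ in a group. Let $\mu_m=k\,\mathbb P(p_w=m)$ for an organizer $w\ne u$. Counting the members of blocks of size $m+1$ gives

$$(m+1)\nu_{m+1}=\mu_m+\mathbb P(M=m+1).$$

For sequences indexed by $m\ge1$, write $\approx$ if their $\ell^1$ distance is $O(1/k)$. Since $\sum_{m\ge1}\mu_m\le\mathbb EZ$, facts (T1)–(T3) and Lemma 2 give

$$\begin{aligned}\sum_{w\in S_u}\mathbb P(q_w=m\mid\mathcal E)&\approx\mathbb P(M=m)+\mathbf 1_{m=1}\approx2t_m,\\\sum_{w\in S_u}\mathbb P(p_w=m\mid\mathcal E)&\approx\mathbb P(M=m+1)+\mu_m.\end{aligned}\tag{S6}$$

The two left sides are equal by Eq. (S3). Therefore

$$(m+1)\nu_{m+1}\approx2t_m,\qquad\mu_m\approx2(t_m-t_{m+1}).\tag{S7}$$

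Eq. (5) already follows from Eqs. (6) and (S6), because $\sum_{m\ge1}t_m=1$.

### 5.3 Summing over groups

We have

$$R_i=\sum_jx_j\sum_{w\in S_u}\mathbb E[H_{ij}(p_w,q_w,\lambda_w)\mid\mathcal E].$$

Subtract $H_0$ in each group, which accounts for the term $(k+1)(\bar\pi_i-\bar\pi)$. By (T1), (T2), Eq. (S4) and Lemma 2, the groups $S_u$ and $S_v$ then contribute

$$\sum_{m=1}^k(2t_m-\mathbf 1_{m=1})\big(D(0,m)+D(m-1,1)\big)+O(n/k).$$

For any other group, define $J=D(p,0)+\sum_bD[b]$. The sum runs over all its non-singleton blocks, with the convention $D[k+1]=0$. Then

$$|J|\le4\cdot\mathbf 1_{p\ge1}+CnZ^2/k.$$

By symmetry among the leaves, $\mathbb E[Z^r;p\ge1]\le\mathbb EZ^{r+1}/k$. In particular, $\mathbb E|J|=O(n/k)$.

On $\mathcal E\cap\{q=0\}$, Eqs. (S4) and (S5) give

$$|H(p,q,\lambda)-H_0-J|\le Cn^2Z^4/k^2+\mathbf 1_{p\ge1}\,CnZ^2/k.$$

The right side has mean $O(n^2/k^2)$.

The complementary event $\mathcal A$ has probability $O(1/k)$. Cutting $Z$ at a large multiple of $\log k$ and using Lemma 2(a) gives $\mathbb E[Z^2;\mathcal A]=O(k^{-1}\log^2k)$. By (T3), $\mathcal A\cap\{p\ge1\}$ has probability $O(k^{-2})$. Hence $\mathbb E[|J|;\mathcal A]=O(nk^{-2}\log^2k)$. The contribution of $H-H_0$ on $\mathcal E\cap\{q\ge1\}$ is $O(k^{-2})$, again by (T3).

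Since $\rho=1-O(1/k)$, these $k-1$ groups together contribute

$$k\,\mathbb EJ=\sum_{m\ge1}\mu_mD(m,0)+k\sum_{m\ge1}\nu_{m+1}D[m+1],$$

up to an error $O(n^2k^{-1}\log^2k)$.

Insert Eq. (S7). The error in the first sum is $O(1/k)$. In the second sum, $k|D[m+1]|/(m+1)\le Cn(m+1)$, so the terms with $m\le C\log k$ give an error $O(nk^{-1}\log k)$. The remaining terms give $O(n/k)$, by Lemma 2(a) and the factorial decay of $t_m$. Adding the contributions of all groups gives Eq. (4) with the stated error.

### 5.4 The error of pair approximation

Index two-strategy payoffs by $k_1$, and let $\zeta$ be $\operatorname{Binomial}(k-1,\theta)$. At $x_1=0$, the two-strategy equation of [5, Supplementary Note 2.5] gives

$$R_1^{\rm PA}=\mathbb Ea_{1|\zeta}-a_{2|1}+\mathbb Ed_{1+\zeta}+(k-1)d_0.\tag{S8}$$

Give every strategy the payoff $\mathbf 1_{k_1=1}$. Then $R_1(e_2)=0$ by Eq. (6), whereas

$$R_1^{\rm PA}(e_2)=(1-\theta)^{k-2}-1\le-\tfrac12.$$

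Additional strategies of frequency zero change neither value. ∎

## Supplementary Note 6: Elimination of a dominant strategy

Write $012|34$ for the event that labels $0,1,2$ lie in one block and labels $3,4$ lie in one different block. Other strings are read in the same way. For $k\ge4$, define on the tree

$$\kappa=\mathbb P(012|34)-\mathbb P({*}12|34).$$

**Lemma 4.** *As $k\to\infty$, $k^5\kappa\to2/25$.*

*Proof.* Counting ordered tuples in $S_w$ gives

$$(k+1)_5\,\mathbb P(012|34)=\mathbb E\sum_{A\ne A'}(|A|)_3(|A'|)_2,$$

where $A,A'$ range over the blocks of the group. Similarly,

$$(k+1)_5\,\mathbb P({*}12|34)=\sum_{u\in S_w}\sum_vP(u,v)\,\mathbb EN_{u,v}.$$

Here $N_{u,v}\le Z^4$ counts ordered quadruples of distinct members of $S_w\setminus\{u\}$. The first two must be related to $v$, and the last two must lie in one different block. There are three kinds of terms.

- If $v=w$, then $N_{u,v}=(M)_2\sum_{A\not\ni w}(|A|)_2$, unless $u$ is one of the members counted by $Z$. These terms sum to the mean of that expression, plus $O(1/k)$.
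- If $u=w$, then $N_{u,v}=0$ unless $v$ is counted by $Z$. These terms sum to $O(1/k)$.
- If $v\notin S_w$, then $N_{u,v}=0$ unless $q_w\ge1$. By (T3) and Hölder's inequality, $\mathbb EN_{u,v}\le(2\theta^2)^{2/3}(\mathbb EZ^{12})^{1/3}$. These terms have total weight $k-1$, so they sum to $O(k^{-1/3})$.

Lemma 2 supplies convergence in law and uniform integrability. Hence $(k+1)_5\,\kappa\to I-I'$, where

$$I=\mathbb E\sum_{j\ne l}(B_j)_3(B_l)_2,\qquad I'=\mathbb E\Big[(B_1)_2\sum_{l\ge2}(B_l)_2\Big].$$

Put $\chi(U)=1-3U^2+2U^3$. For uniform $U$, we have $\mathbb E\chi(U)=1/2$ and $\mathbb E[\chi(U)U^2]=1/15$. The conditional factorial moments given $(U_j)$ are:

| | second | third |
|---|---|---|
| $B_1$ | $3-U_1^2$ | $\chi(U_1)+3(1-U_1^2)$ |
| $B_j$, $j\ge2$ | $y_{j-1}^2-y_j^2$ | $y_{j-1}^3\chi(U_j)$ |

The second factorial moments sum to $3$, and those with $j\ge2$ sum to $U_1^2$. By conditional independence,

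$$I'=\mathbb E[(3-U^2)U^2]=\frac45.$$

Also $\sum_{j\ge1}\mathbb Ey_j^m=\sum_{j\ge1}(m+1)^{-j}=1/m$. With $U$ independent of $y_j$,

$$\begin{aligned}I&=\mathbb E\big[(\chi(U)+3-3U^2)U^2\big]+\sum_{j\ge1}\mathbb E\Big[y_j^3\chi(U)\big(3-y_j^2(1-U^2)\big)\Big]\\&=\frac7{15}+\frac12-\frac{13}{150}=\frac{22}{25}.\end{aligned}$$

Thus $I-I'=2/25$. ∎

*Proof of Theorem 3(c).* Take $k\ge4$ large enough that $\kappa>0$. Let $f(1)=0$, $f(2)=1$ and $f(3)=-1$. Let $\phi(\mathbf k)$ be the average of $f(s_{r_1})\cdots f(s_{r_4})$ over ordered quadruples of distinct co-players. This is a polynomial of degree four. Consider the game

$$a_{1|\mathbf k}=2+K\phi(\mathbf k),\qquad a_{2|\mathbf k}=\frac{k_3}k+K\phi(\mathbf k),\qquad a_{3|\mathbf k}=\frac{k_2}k+K\phi(\mathbf k).$$

Strategy 1 is strictly dominant for every $K$.

On the edge $x_1=0$, the externality cancels. Eqs. (6) and (S3) give

$$F_2=\frac{(k+1)\rho}2\Big(1-\frac{2\gamma}k\Big)x_2x_3(x_3-x_2).$$

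By Eq. (9), $\gamma\le1$. Hence $(0,\frac12,\frac12)$ is an equilibrium with a negative eigenvalue along this edge.

For the transverse eigenvalue, take $x_2=x_3$. Given $\Pi$, the mean of $h_1(s_0)f(s_1)\cdots f(s_4)$ vanishes unless $\{1,2,3,4\}$ splits into blocks of even size, none related to $0$. With $r$ such blocks, it equals $x_1(1-x_1)^r$. The same holds with $*$ in place of $0$. Therefore

$$\Gamma(h_1;f,f,f,f)=x_1(1-x_1)\big[\mathbb P({*}1234)-\mathbb P(01234)\big]-6\kappa x_1(1-x_1)^2.$$

The factor six counts the three pairings and the two choices of the pair related to $0$ or $*$. The bracket equals $\mathbb E[(q)_4-(p)_4;\mathcal E]/(k)_4$, which is zero by Eq. (S3).

By Eq. (S1), the value of $F_1/x_1$ at the equilibrium is $C_k-3(k+1)\kappa K$, where $C_k$ does not depend on $K$. This is negative for large $K$. The Jacobian is triangular because $x_1$ divides $F_1$. Both of its eigenvalues are negative, so the equilibrium is asymptotically stable. ∎

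## References

1. Ohtsuki, H., Hauert, C., Lieberman, E. & Nowak, M. A. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* **441**, 502 (2006).
2. Ohtsuki, H. & Nowak, M. A. The replicator equation on graphs. *J. Theor. Biol.* **243**, 86 (2006).
3. Li, A., Broom, M., Du, J. & Wang, L. Evolutionary dynamics of general group interactions in structured populations. *Phys. Rev. E* **93**, 022407 (2016).
4. Peña, J., Wu, B., Arranz, J. & Traulsen, A. Evolutionary games of multiplayer cooperation on graphs. *PLoS Comput. Biol.* **12**, e1005059 (2016).
5. Wang, C., Perc, M. & Szolnoki, A. Evolutionary dynamics of any multiplayer game on regular graphs. *Nat. Commun.* **15**, 5349 (2024); arXiv:2401.11686.
6. Wang, C., Li, X. & Szolnoki, A. The mathematical journey of spatial reciprocity. arXiv:2610.35161 (2026).
7. Sheng, A. et al. Hyperedge approximation for stochastic processes on higher-order networks. arXiv:2605.23444 (2026).
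8. Takiguchi, Y. & Hasegawa, T. Analytical framework for the approximate master equation. arXiv:2605.01672 (2026).
9. Allen, B. et al. Evolutionary dynamics on any population structure. *Nature* **544**, 227 (2017).
10. McAvoy, A. & Allen, B. Fixation probabilities in evolutionary dynamics under weak selection. *J. Math. Biol.* **82**, 14 (2021).
11. Allen, B. et al. Nonlinear social evolution and the emergence of collective action. *PNAS Nexus* **3**, pgae131 (2024).
12. Wang, C. & Su, Q. Public goods games on any population structure. *Sci. Adv.* **12**, eaeb1263 (2026).
13. Ohtsuki, H. Evolutionary dynamics of $n$-player games played by relatives. *Phil. Trans. R. Soc. B* **369**, 20130359 (2014).
14. Cox, J. T., Durrett, R. & Perkins, E. Voter model perturbations and reaction diffusion equations. *Astérisque* **349** (2013).
15. Durrett, R. Spatial evolutionary games with small selection coefficients. arXiv:1406.5876 (2014).
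16. Cox, J. T. & Durrett, R. Evolutionary games on the torus with weak selection. arXiv:1511.04713 (2015).
17. Huo, R. & Durrett, R. Latent voter model on locally tree-like random graphs. arXiv:1605.09039 (2016).
18. Chen, Y.-T. The replicator equation in stochastic spatial evolutionary games. arXiv:2010.06025 (2020).
19. Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195** (2008).
20. Wormald, N. C. Models of random regular graphs. In *Surveys in Combinatorics* (Cambridge Univ. Press, 1999).
21. Taylor, P. D. Altruism in viscous populations: an inclusive fitness model. *Evol. Ecol.* **6**, 352 (1992).
22. Liggett, T. M. *Interacting Particle Systems* (Springer, 1985).
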